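# The price of omitting tautologies in inverse subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse subsumption finds hypotheses by generalizing the minimal complement of a bridge theory. Yamamoto, Inoue and Iwanuma showed that it reaches a given hypothesis when enough tautologies are added to the bridge theory, and an equivalent hypothesis when none are added. We ask how large the equivalent hypothesis must be when only $t$ tautologies are allowed. For ground hypotheses with $k$ clauses and $t=(\alpha+o(1))k^2$, where $0\le\alpha<1/2$, we show that the worst-case number of clauses is $2^{(\gamma(\alpha)+o(1))k}$, and we determine the positive function $\gamma$ exactly. The worst case is polynomial in $k$ if and only if $t\ge\binom k2-O(k^{3/2}\sqrt{\log k})$. The lower bounds use propositional tasks of polynomial size and hold for every bridge theory. When negative examples are allowed, they apply to all solutions over the atoms of the target. In contrast, $k$ tautologies suffice for ground Horn hypotheses, and $O(k\log k)$ tautologies suffice for polynomially many clauses if new atoms may be invented.

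**Keywords** Inverse subsumption · Minimal complement · Explanatory induction · Prime implicates · Predicate invention

## 1 Introduction

In explanatory induction we are given a background theory $B$ and examples $E$, and we seek a hypothesis $H$ that is consistent with $B$ and satisfies $B\wedge H\models E$. Methods based on inverse entailment (Muggleton 1995; Yamamoto 2003; Inoue 2004) first deduce a *bridge theory* $F$ from $B\wedge\neg E$. They then search for a theory $H$ with $H\models\neg F$.

Yamamoto et al. (2012) showed that this search can use subsumption in place of entailment. They write $\neg F$ as the clausal theory $\tau(M(F))$, the minimal complement of $F$ without its tautologies, and look for $H$ such that

$$H\succeq\tau(M(F)).\tag{1}$$

They prove two forms of completeness. If $F$ is extended by the tautology $a\vee\neg a$ for every atom $a$ that may occur in a hypothesis with both signs, then the target itself satisfies (1). If nothing is added, then some hypothesis equivalent to the target satisfies (1).

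Each tautology can double the size of $\tau(M(F))$, so there is good reason to add few of them. The second form of completeness suggests that little is lost by doing so. However, it gives no useful bound on the size of the equivalent hypothesis, and size is a main criterion by which hypotheses are chosen.

*Example 1* A traveller takes one of $n$ routes. Let $x_i$ mean that route $i$ is taken, $p_i$ that it is passable, and $g$ that the traveller arrives. Put

$$B_1=\{x_i\wedge p_i\supset g\mid i\le n\},\qquad E_1=\{g\},$$
$$H_1=\{x_1\vee\dots\vee x_n\}\cup\{x_i\supset p_i\mid i\le n\}.$$

For $F=B_1\cup\{\neg g\}$, the theory $\tau(M(F))$ consists of the $2^n$ clauses $g\vee l_1\vee\dots\vee l_n$ with $l_i\in\{x_i,p_i\}$. None of them remains a consequence of $H_1$ when some $l_i$ is dropped. Hence a hypothesis that is equivalent to $H_1$ and satisfies (1) has at least $2^n$ clauses. After the $n$ tautologies $x_i\vee\neg x_i$ are added, $H_1$ itself satisfies (1).

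This paper studies the rate at which tautologies can be exchanged for clauses. Let $f(k,t)$ be the number of clauses needed, in the worst case, to derive an equivalent of a ground hypothesis with $k$ clauses using at most $t$ tautologies. Our main result is

$$f\bigl(k,(\alpha+o(1))k^2\bigr)=2^{(\gamma(\alpha)+o(1))k}\qquad(0\le\alpha<1/2),$$

where $\gamma$ is an explicit function with infinitely many algebraic pieces. Its first piece is $1-2\sqrt\alpha$. Thus $o(k^2)$ tautologies give the same exponent as none at all. With $\binom k2$ tautologies the target itself is derivable, but with half that number the worst case is still $2^{k/10+o(k)}$.

The key idea is to regard a tautology as a mark on an edge of the graph of resolvable pairs of clauses. A clause has to be added only for a connected set of vertices that spans no marked edge. Conversely, we construct tasks that force one clause for each unmarked induced star of a complete multipartite graph. A weighted inequality of Turán type shows that the two bounds have the same exponent.

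Section 2 gives the background. Section 3 translates the problem into graphs, and Sect. 4 solves it. Section 5 treats Horn hypotheses and invented atoms, and discusses earlier work. Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

Clauses and theories are ground unless stated otherwise. A *clause* is a finite set of literals, and a *theory* $S$ is a finite set of clauses, whose number is $|S|$. The complement of a literal $l$ is $\bar l$. A clause is a *tautology* if it contains some $l$ and $\bar l$. We write $S\succeq T$, and say that $S$ *subsumes* $T$, if every clause of $T$ contains a clause of $S$.

For a set $A$ of atoms, $Taut(A)=\{a\vee\neg a\mid a\in A\}$. We write $[k]=\{1,\dots,k\}$, assume $k\ge2$, and take logarithms to base 2.

A theory $H$ is a *hypothesis* wrt $B$ and $E$ if $B\wedge H$ is consistent and entails $E$. A theory $F$ is a *bridge theory* if $B\wedge\neg E\models F$.

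### 2.2 Minimal complements

The *complement* $\overline S$ consists of all clauses obtained by choosing one literal from each clause of $S$ and complementing the chosen literals. The *minimal complement* $M(S)$ consists of the inclusion-minimal members of $\overline S$. The operator $\tau$ deletes tautologies. The residue complement $\tau(\overline S)$ and the theory $\tau(M(S))$ subsume each other, so our results hold for both.

Say that a clause $D$ *meets* $F$ if every clause of $F$ contains the complement of a literal of $D$.

**Definition 1** (Cover) A theory $H^*$ *covers $H$ on $A$* if it subsumes every non-tautological consequence of $H$ in which all atoms of $A$ occur.

**Lemma 1** *Let $F$, $H$ and $H^*$ be theories.*

1. *$H^*\succeq\tau(M(F))$ if and only if $H^*$ subsumes every non-tautological clause that meets $F$.*
2. *If $F\models\neg H$ and $H^*$ covers $H$ on $A$, then $H^*\succeq\tau(M(F\cup Taut(A)))$.*

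*Proof of Lemma 1* Every member of $M(F)$ meets $F$. A clause that meets $F$ contains a member of $\overline F$, and hence a member of $M(F)$. This gives part 1.

Suppose that $D$ meets $F\cup Taut(A)$. Then all atoms of $A$ occur in $D$. Every assignment that falsifies $D$ satisfies $F$, so $H\models D$. Part 2 now follows from part 1. □

### 2.3 Hypothesis finding with few tautologies

**Definition 2** ($t$-derivability) A theory $H^*$ is *$t$-derivable* wrt $B$ and $E$ if $H^*\succeq\tau(M(F))$ for some bridge theory $F$ that contains at most $t$ tautologies.

The bridge theory may be chosen freely, and its tautologies may have any form.

**Definition 3** (Size function) $f(k,t)$ is the least number with the following property. For all $B$ and $E$, every hypothesis with at most $k$ clauses is equivalent to a $t$-derivable hypothesis with at most $f(k,t)$ clauses.

The bridge theory $F_0=\tau(B\cup\overline E)$ has no tautologies and satisfies $F_0\models\neg H$ for every hypothesis $H$. By Lemma 1, a theory that covers $H$ on $A$ is therefore $|A|$-derivable.

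All our upper bounds are proved by covers, so they work with any given $F$ such that $F\models\neg H$. They also apply to a non-ground $H$ if $k$ counts the clauses in a set $H_g$ of its ground instances with $F\models\neg H_g$. In that case we add the cover of $H_g$ to $H$.

## 3 Inverse subsumption and marked graphs

Let $H=\{C_1,\dots,C_k\}$ contain no tautologies.

**Definition 4** (Resolution graph) The graph $G_H$ has vertex set $[k]$. Vertices $i$ and $j$ are adjacent if exactly one atom occurs in $C_i$ and $C_j$ with opposite signs. That atom is the *pivot* of the edge.

**Definition 5** (Free set) Let $Z$ be a set of edges of a graph $G$, called the *marked* edges. A nonempty set of vertices is *free* if the subgraph it induces is connected and has no marked edge. The number of free sets is $\mathrm{free}(G,Z)$.

For $I\subseteq[k]$, let $H_I=\{C_i\mid i\in I\}$. Let $P(I)$ be the clause of those literals that occur in $H_I$ while their complements do not.

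Parts 1 and 2 of the next lemma are known facts about minimal premise sets (Kullmann 2011; Gwynne and Kullmann 2013). Part 3 is a variant of the connectedness of minimally unsatisfiable sets (see Plaisted 2019). We include a proof.

**Lemma 2** *Let $D$ be a non-tautological clause, and let $I$ be inclusion-minimal with $H_I\models D$. Then:*

1. *no complement of a literal of $D$ occurs in $H_I$;*
2. *$P(I)\subseteq D$ and $H_I\models P(I)$;*
3. *$I$ is nonempty and induces a connected subgraph of $G_H$.*

*Proof of Lemma 2* Let $\Omega$ be the set of assignments to the atoms of $H$ and $D$ that falsify $D$. It is nonempty and none of its members satisfies $H_I$, so $I\ne\emptyset$. For each proper subset $J$ of $I$, some member of $\Omega$ satisfies $H_J$.

A clause containing the complement of a literal of $D$ is true throughout $\Omega$, so it could be removed from $H_I$. This proves part 1.

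Suppose that $l\in P(I)\setminus D$. By part 1, the atom of $l$ does not occur in $D$. Take a member of $\Omega$ that satisfies the clauses of $H_I$ not containing $l$, and make $l$ true. The result lies in $\Omega$ and satisfies $H_I$, a contradiction. Thus $P(I)\subseteq D$.

By part 1 again, the atoms of $D\setminus P(I)$ do not occur in $H_I$. A model of $H_I$ that falsifies $P(I)$ could therefore be changed into one that falsifies $D$. This proves part 2.

For part 3, split $I$ into nonempty sets $J$ and $J'$. Choose $z,z'\in\Omega$ with $z\models H_J$ and $z'\models H_{J'}$ that differ on as few atoms as possible. Then $z$ falsifies some $C'\in H_{J'}$, and some $l\in C'$ is true in $z'$. Let $z''$ be obtained from $z$ by making $l$ true. It lies in $\Omega$ and is closer to $z'$, so it falsifies some $C\in H_J$.

Since $z\models C$, we have $\bar l\in C$. Since $z''$ falsifies both $C$ and $C'\setminus\{l\}$, the two clauses have no other complementary pair. Hence an edge joins $J$ to $J'$. □

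**Theorem 1** *Let $Z$ be a set of edges of $G_H$, and let $A$ be the set of their pivots. Some theory $H^*\equiv H$ with $H\subseteq H^*$ and $|H^*|\le\mathrm{free}(G_H,Z)$ covers $H$ on $A$.*

*Proof of Theorem 1* Put $H^*=\{P(I)\mid I\text{ is free and }H\models P(I)\}$. Singletons are free, so $H\subseteq H^*$ and $H^*\equiv H$.

Let $D$ be a non-tautological consequence of $H$ in which all atoms of $A$ occur, and choose $I$ as in Lemma 2. By part 1, no atom of $A$ occurs in $H_I$ with both signs. Hence $I$ spans no marked edge, and it is free by part 3. By part 2, $P(I)$ belongs to $H^*$ and is contained in $D$. □

**Corollary 1** *We have*
$$f(k,t)\le\max_G\ \min_{|Z|\le t}\ \mathrm{free}(G,Z)\le 2^k-1,$$
*where $G$ ranges over graphs with $k$ vertices. Every hypothesis with at most $k$ clauses is itself $\binom k2$-derivable.*

*Proof of Corollary 1* Delete the tautologies of the hypothesis and apply Theorem 1. Padding the graph with isolated vertices only increases the number of free sets. If all edges are marked, only singletons are free, so $H^*=H$. □

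We next give a converse. In a complete multipartite graph, a *star* is a set $\{v\}\cup S$, where $S$ is a possibly empty subset of a part that does not contain $v$. Let $\mathrm{star}(G,Z)$ be the number of free stars.

**Theorem 2** *Let $G$ be a complete multipartite graph with $k$ vertices and at least two parts. There are propositional theories $B$, $E$, $H$ and $N$, of total length polynomial in $k$, with the following properties. The theory $H$ is a hypothesis with $k$ clauses, and $B\wedge H$ entails no clause of $N$. Suppose that $t<k^2$ and that $H^*$ is $t$-derivable and satisfies one of these conditions:*

*(a) $H\models H^*$;*

*(b) $H^*$ uses only atoms of $H$ and entails no clause of $N$.*

*Then $|H^*|\ge\mathrm{star}(G,Z)$ for some set $Z$ of at most $t$ edges. If $G=K_{1,k-1}$, then $H$ can be chosen Horn.*

*Proof* See Appendix A. □

Case (a) gives lower bounds on $f$. In case (b), $N$ is a set of negative examples. Every derivable solution over the atoms of $H$ is then large, whether or not it is equivalent to $H$. All lower bounds below come from Theorem 2, so they hold in both senses.

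## 4 The trade-off between tautologies and clauses

### 4.1 Properties of the exponent

Consider a complete multipartite graph with parts of sizes $a_1k,a_2k,\dots$. To destroy all free stars with $ck$ leaves, we must mark at least $(a_i-c)a_jk^2$ edges between parts $i$ and $j$. For $c>0$ and $y\ge0$, we therefore define

$$\Psi_c(y)=\sup\sum_{i<j}(a_i-c)a_j,$$

where the supremum is over finite sequences of nonnegative reals with sum $y$.

**Lemma 3** *The supremum is attained. If $r\ge1$ and $\binom r2c\le y\le\binom{r+1}2c$, then*

$$\Psi_c(y)=\frac{r-1}{2r}\,y^2-\frac{r-1}2\,cy+\frac{r(r^2-1)}{24}\,c^2.\tag{2}$$

*The function $\Psi_c$ is convex and nondecreasing, and for $0\le a\le y$,*

$$\Psi_c(y)\ge(a-c)(y-a)+\Psi_c(y-a).\tag{3}$$

*Proof of Lemma 3* Put $\theta=y/r+c(r-1)/2$. For a sequence with sum $y$,

$$\sum_{i<j}(a_i-c)a_j=\frac{y^2}2-\theta y+\sum_j\Bigl((\theta-c(j-1))a_j-\frac{a_j^2}2\Bigr).$$

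Over $a_j\ge0$, the $j$th summand is largest at $a_j=\max(0,\theta-c(j-1))$. By the condition on $y$, this equals $y/r+c\bigl(\frac{r+1}2-j\bigr)$ for $j\le r$, and zero for $j>r$. These values sum to $y$, so they are optimal. Substitution gives (2).

The derivative of (2) in $y$ is $(r-1)(y/r-c/2)$. It is nonnegative and nondecreasing on its interval. At $y=\binom{r+1}2c$, the derivatives for $r$ and $r+1$ both equal $\binom r2c$. Hence $\Psi_c$ is convex and nondecreasing. For (3), put $a$ in front of an optimal sequence with sum $y-a$. □

For $0<c\le1$, let $\Phi(c)=\Psi_c(1)$. Thus, for $r\ge2$,

$$\Phi(c)=\frac{r-1}{2r}-\frac{r-1}2\,c+\frac{r(r^2-1)}{24}\,c^2\qquad\text{if}\quad\frac2{r(r+1)}\le c\le\frac2{r(r-1)}.\tag{4}$$

The function $\Phi$ is continuous. Inside each interval its derivative is $-\frac{r-1}2\bigl(1-\frac{r(r+1)}6c\bigr)$, which is negative. Also $\Phi(1)=0$, and $\Phi(c)\to1/2$ as $c\to0$.

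**Definition 6** (Exponent) The function $\gamma:[0,1/2)\to(0,1]$ is the inverse of $\Phi$.

### 4.2 The size of derivable hypotheses

The next theorem shows that no graph is asymptotically harder to mark than the complete multipartite graphs.

**Theorem 3** *Let $0<c\le1$ and $0<\eta<1$. For all sufficiently large $k$, every graph $G$ with $k$ vertices has a set $Z$ of edges such that*

$$|Z|\le(\Phi(c)+2\eta)k^2\qquad\text{and}\qquad\mathrm{free}(G,Z)\le2^{(c+2\eta)k}.$$

*Proof* See Appendix B. □

**Main Theorem** *Let $0\le\alpha<1/2$, and let $t=t(k)$ satisfy $t/k^2\to\alpha$. Then*

$$f(k,t)=2^{(\gamma(\alpha)+o(1))k}.$$

*Proof of Main Theorem* We first prove the upper bound. For $\alpha=0$ it follows from Corollary 1. For $\alpha>0$, take any $c$ with $\gamma(\alpha)<c\le1$. Then $\Phi(c)+2\eta<\alpha$ for all small $\eta$. Theorem 3 and Corollary 1 give $f(k,t)\le2^{(c+2\eta)k}$ for large $k$. Now let $\eta\to0$ and $c\to\gamma(\alpha)$.

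For the lower bound, take any $c$ with $0<c<\gamma(\alpha)$, so that $\Phi(c)>\alpha$. Let $a_1,\dots,a_r$ be the positive terms of the optimal sequence for $y=1$ in Lemma 3. We have $r\ge2$ because $\Phi(c)>0$. Let $G$ be the complete multipartite graph on $k$ vertices with parts $V_i$ of sizes $a_ik+O(1)$, and mark at most $t$ of its edges.

Suppose that for all $i<j$, each vertex of $V_j$ has fewer than $ck$ unmarked edges to $V_i$. Then

$$t\ge\sum_{i<j}(|V_i|-ck)|V_j|=\Phi(c)k^2-O(k),$$

which is false for large $k$. Hence some vertex has at least $ck$ unmarked edges to one part. Each subset of those edges gives a different free star. By Theorem 2, $f(k,t)\ge2^{ck}$. Now let $c\to\gamma(\alpha)$. □

Since $\gamma$ is positive, polynomial size requires $t\ge(1-o(1))\binom k2$. The next theorem locates the transition more precisely.

**Theorem 4** *Let $t=\binom k2-s$, where $0\le s\le\binom k2$. Then $f(k,t)\ge k+s$. If $s\ge k$, then*

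$$2^{s^2/(2k^3)}\le f(k,t)\le k^2\,2^{1024s^2/k^3}.$$

*Proof* See Appendix C. □

**Corollary 2** *We have $f(k,t)\le k$ if and only if $t\ge\binom k2$. The function $f(k,t(k))$ is polynomially bounded if and only if*

$$t(k)\ge\binom k2-O\bigl(k^{3/2}\sqrt{\log k}\bigr).$$

*Proof of Corollary 2* Combine Corollary 1 and Theorem 4, using that $f$ is nonincreasing in $t$. □

### 4.3 Examples

*Example 2* For $r=2$, formula (4) reads $\Phi(c)=(1-c)^2/4$. Hence $\gamma(\alpha)=1-2\sqrt\alpha$ for $\alpha\le1/9$. For $r=3$ it gives $\gamma(\alpha)=\frac12-\sqrt{\alpha-1/12}$ for $1/9\le\alpha\le7/36$. The formula changes whenever $1/\gamma$ passes a triangular number.

| $\alpha$ | $0$ | $1/9$ | $7/36$ | $1/4$ | $13/45$ |
|---|---|---|---|---|---|
| $\gamma(\alpha)$ | $1$ | $1/3$ | $1/6$ | $1/10$ | $1/15$ |

*Example 3* Suppose that about $k^2/4$ tautologies are allowed. The extremal graph has four parts, in the proportions $4:3:2:1$. Its task has a solution with $k$ clauses. Yet every derivable solution over the same atoms that respects the negative examples has at least $2^{k/10-o(k)}$ clauses.

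*Example 4* As $r\to\infty$ in (4), we have $c\sim2/r^2$ and $1/2-\Phi(c)\sim4/(3r)$. Therefore $\gamma(1/2-\varepsilon)\sim\frac98\varepsilon^2$ as $\varepsilon\to0$.

## 5 Further topics and related work

### 5.1 Horn hypotheses

Define $f_{\mathrm{Horn}}(k,t)$ as in Definition 3, with the target hypothesis required to be Horn. Here the relevant number of tautologies is linear in $k$.

**Theorem 5** *Every Horn hypothesis with at most $k$ clauses is $k$-derivable. For $0\le t<k$,*

$$2^{k-t-1}\le f_{\mathrm{Horn}}(k,t)\le(t+1)2^{k-t}.$$

*Proof of Theorem 5* The lower bound is Theorem 2 for $K_{1,k-1}$, in which at least $k-t-1$ edges remain unmarked.

For the other claims, delete the tautologies of $H$. Select $t$ of its clauses, or all of them if there are fewer. Let $A$ be the set of their positive literals. Let $D$ be a non-tautological consequence in which all atoms of $A$ occur, and choose $I$ as in Lemma 2.

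The Horn clauses $C_i\setminus D$, for $i\in I$, contain no atom of $D$ and form a minimally unsatisfiable family. The least model of its definite members falsifies a member that has no positive literal. By minimality, there is only one such member. Each selected clause in $H_I$ gives such a member, by part 1 of Lemma 2. Hence $H_I$ contains at most one selected clause.

At most $(t+1)2^{k-t}$ nonempty sets $I$ have this last property, and they include the singletons. Those of their clauses $P(I)$ that follow from $H$ form an equivalent cover on $A$. If all clauses are selected, this cover is $H$. □

### 5.2 Invented atoms

Condition (b) of Theorem 2 excludes new atoms. That restriction cannot be removed.

**Theorem 6** *Let $H$ be a hypothesis with at most $k$ clauses. There are a set $Q$ of at most $k\lceil2\log k\rceil$ new atoms and a $|Q|$-derivable hypothesis $H^*$ with $O(k^6)$ clauses such that the models of $H^*$, restricted to the old atoms, are exactly the models of $H$.*

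*Proof of Theorem 6* Delete the tautologies of $H$, and let $A$ be the set of all pivots of $G_H$. Split each clause $C_i$ into $C_i'$, its literals on atoms of $A$, and the remainder $C_i''$.

Give $C_i$ the following *options*. For each $l\in C_i'$ there is an option that *commits* to $l$. One further option, written $*$, commits to $\bar l$ for every $l\in C_i'$. There are at most $\binom k2+1\le k^2$ options.

Give $C_i$ its own block of $\lceil2\log k\rceil$ new atoms, and map the assignments $\beta$ to this block onto the options. Let $Q$ be the union of the blocks. Let $X_{i\beta}$ be the clause on block $i$ that is false exactly under $\beta$. The theory $H^*$ consists of:

1. $X_{i\beta}\vee l$, whenever the option of $(i,\beta)$ commits to $l$;
2. $X_{i\beta}\vee C_i''$, whenever the option of $(i,\beta)$ is $*$;
3. $X_{i\beta}\vee X_{j\beta'}$, whenever $i\ne j$ and the two options commit to complementary literals.

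There are at most $2k^3$ pairs $(i,\beta)$, so $|H^*|=O(k^6)$. Each option enforces a subclause of $C_i$, so $H^*\models H$. A model of $H$ extends to a model of $H^*$: for each $i$, choose a true literal of $C_i'$ if there is one, and $*$ otherwise. In particular, $H^*$ is a hypothesis.

It remains to show that $H^*$ covers $H$ on $Q$. Let $D$ be a non-tautological consequence of $H$ in which all atoms of $Q$ occur. For each $i$, it contains exactly one clause $X_{i\beta}$, and so it selects one option. If two selected options commit to complementary literals, a clause of type 3 is contained in $D$.

Otherwise, let $T$ consist of the committed literals, as unit clauses, and the clauses $C_i''$ whose selected option is $*$. Then $T\models H\models D$.

We claim that $G_T$ has no edges. The unit clauses are consistent, and their atoms occur in no $C_i''$. Suppose that $i$ and $j$ both select $*$ and that $C_i''$ and $C_j''$ have exactly one complementary pair. The commitments are consistent, so $C_i'$ and $C_j'$ have no complementary pair. The atom of that one pair is then a pivot of $G_H$ outside $A$, a contradiction.

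By Lemma 2, a single clause of $T$ is contained in $D$. So is the corresponding clause of type 1 or 2. □

Thus, with $k\lceil2\log k\rceil$ tautologies, the worst case is $2^{k-o(k)}$ clauses over the original atoms and $O(k^6)$ clauses with invented ones.

### 5.3 Related work

The closest work is Yamamoto et al. (2012), which builds on the residue procedure of Yamamoto (2003). Its two completeness results correspond to no tautologies and to unrestricted tautologies. It points out the cost of adding many of them, but gives no bounds for intermediate numbers. Idestam-Almquist (1995) had earlier used case splitting, called or-introduction, to reduce implication between clauses to subsumption. Toth (2014) proved that Imparo is complete by inverse subsumption for definite programs. Restricting case analysis to a chosen set of atoms also underlies approximate entailment (Schaerf and Cadoli 1995).

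The case $t=0$ reflects the classical sharp bound of $2^k-1$ on the number of prime implicates of $k$ clauses (see Sloan et al. 2008 and the references there). The Main Theorem extends its exponent to consequences that must contain $t$ atoms chosen in advance.

Gwynne and Kullmann (2013) prove exponential trade-offs between the size of equivalent theories and the inference effort needed to recognize a consequence. In their hierarchies each consequence may use its own case splits, whereas here one set of atoms must serve for all consequences. We borrow minimal premise sets from that line of work. The device of giving each clause a private atom, which they call doping, comes from their paper and from Sloan et al. (2008).

Lemma 4 in Appendix B is in the spirit of the localized Turán theorems of Bradač (2022) and Malec and Tompkins (2022). The latter also weight a vertex by the reciprocal of the size of the largest independent set containing it. Counting vertex sets through a regular partition is a standard technique. The partition step in Appendix C is the argument of Lovász (1966).

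## 6 Conclusion and future work

The two forms of completeness of inverse subsumption are far apart once the size of hypotheses is counted. For ground hypotheses with $k$ clauses, we have determined the exponential rate of the worst-case growth for every limiting value of $t/k^2$ below $1/2$. Polynomial size requires almost all of the $\binom k2$ tautologies that suffice to derive the target itself. The lower bounds apply to every rule for choosing bridge theories and tautologies. The upper bounds choose the tautologies with knowledge of the target, so a learner still has to search for them.

Two questions remain. Our extremal hypotheses have long clauses, and we have not determined the trade-off for clauses of bounded length. We also do not know whether the bound $O(k\log k)$ in Theorem 6 can be lowered to $O(k)$ while keeping polynomially many clauses.

## Appendix A: Proof of Theorem 2

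*The hypothesis.* Let $G$ have vertex set $[k]$. Take an atom $x_{uv}=x_{vu}$ for each edge. Let $\ell_{uv}$ be $x_{uv}$ if $u>v$, and $\neg x_{uv}$ otherwise. Thus $\ell_{vu}$ is the complement of $\ell_{uv}$. Take negative literals $q_{v\lambda}$ on distinct further atoms, for $v\in[k]$ and $\lambda\in[k^2]$. The theory $H$ consists of the clauses

$$C_v=\{\ell_{vu}\mid u\text{ adjacent to }v\}\cup\{q_{v\lambda}\mid\lambda\in[k^2]\}\qquad(v\in[k]).$$

If $G=K_{1,k-1}$ with centre 1, these clauses are Horn.

*The task.* A *test* is a triple $\sigma=(v,U,\lambda)$, where $U$ is a part not containing $v$ and $\lambda\in[k^2]$. Its *open atoms* are the atoms of $\ell_{vu}$ and $q_{u\lambda}$ for $u\in U$. Fix a clause $L_\sigma$ that consists of exactly one literal on each other atom of $H$ and includes:

- every literal of $C_w$ whose atom is not open, for $w\in U\cup\{v\}$;
- the complement of every $q_{w\mu}$ with $w\notin U\cup\{v\}$.

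These requirements are compatible, because every edge inside $U\cup\{v\}$ has an open atom.

For each test take a new atom $g_\sigma$, and put the unit clause $g_\sigma$ in $E$. Put in $B$ the clauses

$$l\supset g_\sigma\quad(l\in L_\sigma),\qquad\ell_{vu}\wedge q_{u\lambda}\supset g_\sigma\quad(u\in U).$$

Suppose that a model of $B\wedge H$ falsifies $g_\sigma$. Then it falsifies $L_\sigma$. By $C_v$, some $\ell_{vu}$ with $u\in U$ is true. By $C_u$, the literal $q_{u\lambda}$ is then true, which contradicts $B$. Hence $B\wedge H\models E$.

*The negative examples.* Let $W_\sigma=L_\sigma\cup\{\ell_{vu},q_{u\lambda}\mid u\in U\}$. It has one literal on every atom of $H$. For each test, put in $N$ the clauses

$$N_{\sigma,v}=W_\sigma\setminus\{q_{v\lambda}\},\qquad N_{\sigma,u}=W_\sigma\setminus\{\ell_{vu},q_{u\lambda}\}\quad(u\in U).$$

Given one of them, make its literals false, the removed literals true, and all example atoms true. This satisfies $B$. The clause $C_v$ contains a removed literal. For $w\in U$, either $\ell_{wv}$ or $q_{w\lambda}$ is true. For every other $w$, all $q_{w\mu}$ are true. So $H$ is satisfied as well.

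Hence $B\wedge H$ is consistent and entails no clause of $N$. There are at most $k^4$ tests and $H$ has $O(k^3)$ atoms, so the total length is polynomial.

*The lower bound.* In case (a), delete from $H^*$ its tautologies and then all literals whose atoms do not occur in $H$. The result still follows from $H$, is $t$-derivable, and has no more clauses. It satisfies (b), so we may assume (b).

Let $F$ be a bridge theory with at most $t$ tautologies such that $H^*\succeq\tau(M(F))$. From each tautology choose an atom that occurs in it with both signs, and let $A$ be the set of chosen atoms. Mark the edge $uv$ if $x_{uv}\in A$, and call the set of marked edges $Z$. Since $|A|<k^2$, we can fix $\lambda$ such that no $q_{w\lambda}$ has its atom in $A$.

Let $\{v\}\cup S$ be a free star, with $S$ contained in a part $U$ that does not contain $v$. Put $\sigma=(v,U,\lambda)$ and

$$D=L_\sigma\cup\{q_{u\lambda}\mid u\in S\}\cup\{\ell_{vu}\mid u\in U\setminus S\}.$$

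Form $D^+$ from $D$ by adding $g_\sigma$, and adding $\neg a$ for every other atom $a$ of $E\cup F$ that does not occur in $H$. This clause is not a tautology.

Every assignment that falsifies $D^+$ satisfies $B\wedge\neg E$, and therefore $F$. So each non-tautological clause of $F$ contains the complement of a literal of $D^+$, since otherwise the two clauses could be falsified together.

The only atoms of $H$ missing from $D$ are the atoms $x_{vu}$ for $u\in S$ and the atoms of $q_{u\lambda}$ for $u\in U\setminus S$. None of them is in $A$. So each tautology of $F$ also contains the complement of a literal of $D^+$. Thus $D^+$ meets $F$.

By Lemma 1, some $K\in H^*$ is contained in $D^+$. By (b), we have $K\subseteq D\subseteq W_\sigma$, and $K$ is contained in no clause of $N$. The clause $N_{\sigma,v}$ therefore forces $q_{v\lambda}\in K$. For $u\in S$, the clause $N_{\sigma,u}$ forces $q_{u\lambda}\in K$, because $\ell_{vu}\notin D$. No other $q_{w\lambda}$ belongs to $D$. Hence

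$$\{w\mid q_{w\lambda}\in K\}=\{v\}\cup S.$$

Different free stars thus give different clauses of $H^*$. □

## Appendix B: Proof of Theorem 3

We first prove the inequality that determines the exponent.

**Lemma 4** *Let $0<c\le1$, and let $\Gamma$ be a graph on $[m]$. Let $a(i)m$ be the size of a largest independent set containing $i$, and put $w_i=\max(0,1-c/a(i))$. Then*

$$\sum_{ij\text{ an edge of }\Gamma}\max(w_i,w_j)\le\Phi(c)m^2.$$

*Proof of Lemma 4* Partition $[m]$ into sets $J_1,J_2,\dots$ as follows. At step $h$, choose a largest independent set $K_h$ among those not contained in $J_1\cup\dots\cup J_{h-1}$. Let $J_h$ consist of its vertices outside that union. Put

$$a_h=|K_h|/m,\qquad b_h=|J_h|/m,\qquad y_h=\sum_{g\ge h}b_g,\qquad\omega_h=\max(0,1-c/a_h).$$

If $i\in J_h$, then every independent set containing $i$ was available at step $h$. Hence $a(i)=a_h$ and $w_i=\omega_h$. The sequences $a_h$ and $\omega_h$ are nonincreasing.

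For $h<g$, give weight $\omega_h$ to each pair with one end in $J_h$ and the other in $J_g$. The total weight is $m^2\sum_h\omega_hb_h(y_h-b_h)$. Every edge $ij$ is such a pair, and its weight is $\max(w_i,w_j)$.

The $b_h(a_h-b_h)m^2$ pairs between $J_h$ and $K_h\setminus J_h$ are not edges, and each has weight at least $\omega_h$. These families of pairs are disjoint for different $h$. Subtracting them gives

$$\frac1{m^2}\sum_{ij\text{ an edge}}\max(w_i,w_j)\le\sum_h\omega_hb_h(y_h-a_h).\tag{5}$$

We claim that the $h$th term on the right is at most $\Psi_c(y_h)-\Psi_c(y_h-b_h)$. If $a_h\le c$ or $a_h\ge y_h$, the term is not positive, and the claim holds because $\Psi_c$ is nondecreasing. Otherwise, since $0<b_h\le a_h$, convexity and (3) give

$$\frac{\Psi_c(y_h)-\Psi_c(y_h-b_h)}{b_h}\ge\frac{\Psi_c(y_h)-\Psi_c(y_h-a_h)}{a_h}\ge\omega_h(y_h-a_h).$$

The claimed bounds telescope, so the right side of (5) is at most $\Psi_c(1)-\Psi_c(0)=\Phi(c)$. □

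We use two published results. A pair $(X,Y)$ of disjoint vertex sets is *$\varepsilon$-regular* if the following holds: for all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\varepsilon|X|$ and $|Y'|\ge\varepsilon|Y|$, the edge densities of $(X',Y')$ and $(X,Y)$ differ by at most $\varepsilon$.

**Lemma 5** (Szemerédi 1978) *For each $\varepsilon>0$ there is $m_0$ such that every graph with $k\ge m_0$ vertices has a vertex partition $V_0,V_1,\dots,V_m$ with $1/\varepsilon\le m\le m_0$, $|V_0|\le\varepsilon k$ and $|V_1|=\dots=|V_m|$, in which all but at most $\varepsilon m^2$ of the pairs $(V_i,V_j)$, $1\le i<j\le m$, are $\varepsilon$-regular.*

**Lemma 6** (Hoeffding 1963) *For $\delta>0$, a sum of at most $n$ independent $\{0,1\}$-valued variables exceeds its mean by more than $\delta n$ with probability at most $e^{-2\delta^2n}$.*

*Proof of Theorem 3* Choose $0<\varepsilon\le\eta/4$ so small that the binary entropy of $2\varepsilon$ is at most $\eta^2$. Then a set of size $k$ has at most $2^{\eta^2k}$ subsets of size at most $2\varepsilon k$.

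Apply Lemma 5 to $G$, and let $n=|V_1|$, so that $k/(2m_0)\le n\le k/m$. Let $\Gamma$ be the graph on $[m]$ whose edges are the regular pairs of density at least $2\varepsilon$. Define $a(i)$ and $w_i$ as in Lemma 4. For $J\subseteq[m]$, put $V_J=\bigcup_{i\in J}V_i$.

*The marking.* First mark every edge of $G$ that does not lie in a pair corresponding to an edge of $\Gamma$. Such an edge touches $V_0$, lies inside a class, lies in an irregular pair, or lies in a pair of density below $2\varepsilon$. Each kind contributes at most $\varepsilon k^2$ edges, so at most $\eta k^2$ edges are marked in this step.

Next, for each edge $ij$ of $\Gamma$, mark each edge between $V_i$ and $V_j$ with probability $\max(\eta,w_i,w_j)$. All these choices are independent.

For an independent set $J$ of $\Gamma$ and a vertex set $X$ disjoint from $V_J$, let $Y(J,X)$ be the set of vertices of $V_J$ that have a neighbour in $X$ but no marked edge to $X$. We show that the following statements hold with probability tending to 1, uniformly in $G$.

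1. At most $(\Phi(c)+\eta)k^2$ edges are marked in the random step.
2. If $ij$ is an edge of $\Gamma$, then any subsets of $V_i$ and $V_j$ of size at least $\varepsilon n$ are joined by a marked edge.
3. $|Y(J,X)|\le(c+\eta)k$ for all $J$ and $X$ as above with $|X|\le2\varepsilon k$.

By Lemma 4, the expected number of random marks is at most $(\Phi(c)+\eta/2)k^2$. Statement 1 follows from Lemma 6.

Two subsets as in statement 2 are joined by at least $\varepsilon^3n^2$ edges. So that statement fails with probability at most $4^k(1-\eta)^{\varepsilon^3n^2}$, which tends to 0.

For statement 3, fix $X$ and a nonempty $J$. Let $v\in V_i$ with $i\in J$. If $v$ has a neighbour in $X$, fix one edge from $v$ to $X$. This edge stays unmarked with probability at most

$$1-w_i\le c/a(i)\le cm/|J|.$$

Hence the mean of $|Y(J,X)|$ is at most $|J|n\cdot cm/|J|\le ck$. The events $v\in Y(J,X)$ depend on disjoint sets of edges, so they are independent. By Lemma 6 and a union bound, statement 3 fails with probability at most $2^{m_0+\eta^2k}e^{-2\eta^2k}$, which tends to 0.

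*Counting free sets.* Fix a marking $Z$ for which all three statements hold. Then $|Z|\le(\Phi(c)+2\eta)k^2$. Let $I$ be a free set with at least two vertices, and put

$$J=\{i\in[m]\mid|I\cap V_i|\ge\varepsilon n\},\qquad X=I\setminus V_J.$$

By statement 2, $J$ is independent in $\Gamma$. Also $|X|\le|V_0|+m\varepsilon n\le2\varepsilon k$.

All edges inside $V_J$ were marked in the first step. Since $I$ is connected and spans no marked edge, each vertex of $I\cap V_J$ has a neighbour in $X$ and no marked edge to $X$. Thus $I\cap V_J\subseteq Y(J,X)$. The set $I$ is determined by $J$, $X$ and a subset of $Y(J,X)$. Therefore, for large $k$,

$$\mathrm{free}(G,Z)\le k+2^{m_0}\,2^{\eta^2k}\,2^{(c+\eta)k}\le2^{(c+2\eta)k}.\qquad\square$$

## Appendix C: Proof of Theorem 4

*Lower bounds.* In the complete graph, all $k$ singletons and at least $s$ pairs are free stars. Theorem 2 gives $f(k,t)\ge k+s$.

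Now let $s\ge k$, and put $b=\lfloor s/k\rfloor+1$. Then $b<k$. Take a complete multipartite graph on $k$ vertices with $r=\lceil k/b\rceil$ parts, each of size at most $b$. We have $2\le r\le2k^2/s$.

This graph has at most $k(b-1)/2\le s/2$ non-adjacent pairs. After at most $t$ edges are marked, at least $s/2$ edges remain unmarked. Some vertex lies on at least $s/k$ of them, and at least $s^2/(2k^3)$ of those lead to a single part. Theorem 2 gives $f(k,t)\ge2^{s^2/(2k^3)}$.

*Upper bound.* If $s>k^2/32$, the bound follows from $f(k,t)\le2^k$. Assume that $k\le s\le k^2/32$. We use Corollary 1, so let $G$ be any graph with $k$ vertices.

If $G$ has at least $s$ non-adjacent pairs, mark all its edges. Only $k$ sets are then free. Otherwise, the set $W$ of vertices with at most $4s/k$ non-neighbours has size at least $k/2$.

Put $m=\lfloor k^2/(32s)\rfloor$, so that $k^2/(64s)\le m\le k/32$. Partition $W$ into $m$ possibly empty classes so as to minimize the number of non-adjacent pairs inside classes. Each vertex then has at most

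$$\frac{4s}{km}\le d:=\frac{256s^2}{k^3}$$

non-neighbours in its own class. Otherwise, moving it to another class would improve the partition.

Split each class into two halves whose sizes differ by at most one. Call a pair of vertices *crossing* if it joins the two halves of one class. If the classes have sizes $n_1,\dots,n_m$, the number of crossing pairs is

$$\sum_i\lfloor n_i^2/4\rfloor\ge\frac{|W|^2}{4m}-\frac m4\ge2s-\frac m4\ge s.$$

Mark every edge that is not crossing. This marks at most $\binom k2-s=t$ edges.

A free set with at least two vertices lies in one class, and it meets each half in a nonempty independent set. It is determined by one vertex from each half together with a set of non-neighbours of each of these two vertices within the class. Hence

$$\mathrm{free}(G,Z)\le k+\binom k2\,2^{2d}\le k^2\,2^{512s^2/k^3}.\qquad\square$$
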